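\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\newcommand{\MSE}{\mathrm{MSE}}

\newtheorem{assumption}{A.}
\newtheorem{assumptionB}{B.}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Bias Bound for Nonlinear\\
Two-Time-scale Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear two-time-scale stochastic approximation (TTSA) with constant
step-sizes $\beta\le\alpha$ settles in a neighborhood of its equilibrium.
Lamouri, Baudry and Gast showed that, under iterate-dependent Markovian noise,
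its mean-squared error and its bias are $O(\alpha+\beta^2/\alpha^2)$ up to
exponentially decaying terms. We give a short, self-contained proof of both
finite-time bounds under the same assumptions. The main observation is that the
two time-scales need not be decoupled exactly: after an explicit change of
variables, the remaining coupling is dominated by terms that the bound already
contains. No Riccati or Sylvester equation has to be solved, and the bias bound
holds for all $0<\beta\le\alpha$. The same lemmas show that the term
$\beta^2/\alpha^2$ drops out of the asymptotic bounds when $\beta/\alpha$ is
below a problem-dependent constant.
\end{abstract}

\section{Introduction}

Many algorithms in reinforcement learning and optimization update two coupled
vectors at different speeds from one stream of data. With constant step-sizes
$0<\beta\le\alpha$, they take the form
\begin{equation}\label{eq:ttsa}
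\begin{aligned}
x_{k+1}&=x_k-\alpha f(x_k,y_k,\xi_{k+1}),\\
y_{k+1}&=y_k-\beta g(x_k,y_k,\xi_{k+1}),
\end{aligned}
\end{equation}
where $(x_0,y_0)\in\R^{d_x}\times\R^{d_y}$ is given and the transitions of the
Markovian noise $(\xi_k)$ may depend on the iterates. We write
$\eps\triangleq\beta/\alpha$.

Let $\bar f$ and $\bar g$ be the stationary averages of $f$ and $g$. The ODE
method \cite{Borkar} predicts that $x_k$ follows the root $h(y_k)$ of
$\bar f(\cdot,y_k)$, while $y_k$ approaches the root $y^*$ of
$y\mapsto\bar g(h(y),y)$. With $\hat x_k\triangleq x_k-h(y_k)$ and
$\hat y_k\triangleq y_k-y^*$, the quality of this prediction is described by
the \emph{mean-squared errors} (MSE)
\[
\MSE^x_k\triangleq\E\norm{\hat x_k}^2,\qquad
\MSE^y_k\triangleq\E\norm{\hat y_k}^2,
\]
and by the \emph{bias} $b_k\triangleq(b^x_k,b^y_k)$, where
\[
b^x_k\triangleq\E[x_k]-h(y^*),\qquad b^y_k\triangleq\E[y_k]-y^*.
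\]

Lamouri, Baudry and Gast \cite[Theorems 1 and 3]{LBG} proved finite-time bounds
of order $\alpha+\eps^2$ on all these quantities. Their proof block-diagonalizes
the linearized dynamics exactly. To do so, it solves a Riccati equation and a
Sylvester equation by fixed-point arguments, and then shows that the two
perturbed diagonal blocks are contractions. It also estimates six weighted sums
of Markovian noise by summation by parts.

\textbf{Contributions.}
We prove both theorems without these steps. Theorem~\ref{thm:mse} is the MSE
bound. We absorb the memory of the noise once, in a small shift of the iterates,
after which a single expansion of a square covers both time-scales.

Theorem~\ref{thm:bias} is the bias bound. In explicit coordinates, the two
components of the bias interact only through terms of size $\eps\norm{b_k}$.
By the inequalities of Young and Jensen,
\begin{equation}\label{eq:key}
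\eps\norm{b_k}\le\eps^2+\E\norm{(x_k,y_k)-(h(y^*),y^*)}^2 .
\end{equation}
The first term on the right is part of the target bound, and the second is
already incurred by linearizing. The interaction can therefore be put into the
remainder, which leaves two separate, stable linear recursions. This use of
\eqref{eq:key} is our main simplification. The other ingredients are classical
and are credited in Section~\ref{sec:related}.

\textbf{Outline.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:assumptions}
lists the assumptions. Sections~\ref{sec:mse} and~\ref{sec:bias} state the two
theorems and compare them with those of \cite{LBG}. Section~\ref{sec:example}
examines the transient term on an example.
Appendices~\ref{apx:mse}--\ref{apx:lemmas} contain the complete proof, which
uses no result of \cite{LBG}. Appendix~\ref{apx:extension} proves an extension
on which the two theorems do not depend.

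\section{Related Work}\label{sec:related}

The treatment of Markovian noise through the Poisson equation goes back to
M\'etivier and Priouret; see \cite{BMP}. Moving the resulting telescoping term
into the iterate is the perturbed-state device presented in \cite{KY}. Our
Lemma~\ref{lem:corrector} is an instance of it.

\textbf{Constant step-size SA.}
For a single time-scale and an iterate-dependent kernel, Allmeier and Gast
\cite{AG} show that the bias is of order $\alpha$ and identify its leading
coefficient.

\textbf{Linear TTSA.}
Exact decoupling of fast and slow modes comes from singular perturbation theory
\cite[Chapter~2]{KKO}. Transformations of this kind underlie the asymptotic
analysis of \cite{KT} and the finite-time analysis of \cite{Kaledin}. For
constant step-sizes, \cite{Kwon} obtains a bias of order $\alpha+\beta$. Our
coordinates are the leading terms of the classical transformation, and these
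leading terms are also computed in \cite{LBG}.

\textbf{Nonlinear TTSA.}
For decreasing step-sizes and Markovian noise, MSE bounds are proved in
\cite{Doan,CHB}. Our drift inequalities are those of \cite{Doan,LBG}. Mokkadem
and Pelletier \cite[Eq.~(13)]{MP} eliminate the fast variable from the slow
recursion by substituting the fast increment. This is the cancellation behind
our slow coordinate, and it is also used in \cite{SA}. Chandak \cite{Chandak}
avoids the squared step-size ratio in the MSE, for martingale noise and
decreasing step-sizes, by working with a denoised slow iterate.
Appendix~\ref{apx:extension} adapts that idea.

After \cite{LBG}, the closest work is that of Madhusudanarao and Singh
\cite{MS}, who expand the stationary bias using a Poisson correction and the
same fast coordinate as ours. They assume an exogenous chain, more smoothness,
and a stationary law whose fourth moment about the equilibrium is
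$O(\alpha^2)$. Their finite-time statements also assume a coupling with the
stationary process. Their results therefore do not imply the bounds considered
here, for which we know of no earlier proof other than that of \cite{LBG}.

\section{Assumptions}\label{sec:assumptions}

We keep the assumptions of \cite{LBG} and their numbering. Write $z=(x,y)$ and
$z_k=(x_k,y_k)$. The first assumption confines the iterates.

\begin{assumption}\label{A1}
There is a compact set $\mathcal Z=\mathcal X\times\mathcal Y$ that almost
surely contains every $z_k$.
\end{assumption}

The second describes the noise. Let $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$,
with $\mathcal F_0$ trivial. The law of $\xi_1$ is arbitrary.

\begin{assumption}\label{A2}
The noise takes values in a finite set $\Xi$, and
$\mathbb P(\xi_{k+1}=\xi'\mid\mathcal F_k)=K_{z_k}(\xi_k,\xi')$ for $k\ge1$.
Each stochastic matrix $K_z$ has exactly one recurrent class, and
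$z\mapsto K_z$ is Lipschitz.
\end{assumption}

Let $\pi_z$ be the stationary law of $K_z$. For a function $\varphi(z,\xi)$, set
$\bar\varphi(z)\triangleq\sum_\xi\pi_z(\xi)\varphi(z,\xi)$. The next assumption
makes the fast dynamics stable.

\begin{assumption}\label{A3}
Each $f(\cdot,\xi)$ is Lipschitz, and for some $\mu_f>0$,
\[
\inner{\bar f(x,y)-\bar f(x',y)}{x-x'}\ge\mu_f\norm{x-x'}^2
\qquad(x,x'\in\mathcal X,\ y\in\mathcal Y).
\]
\end{assumption}

We make explicit two conventions that \cite{LBG} uses throughout. The root
$h(y)$ of $\bar f(\cdot,y)$ lies in the set $\mathcal X$ where this inequality
applies, for every $y\in\mathcal Y$. Also, $g$ is bounded on
$\mathcal Z\times\Xi$, which is automatic under A.\ref{A4} below.

The function $\bar f$ is Lipschitz on $\mathcal Z$ by Lemma~\ref{lem:corrector}.
Hence $h$ is $L_h$-Lipschitz for some $L_h$, because A.\ref{A3} gives
\[
\mu_f\norm{h(y)-h(y')}\le\norm{\bar f(h(y'),y)}
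=\norm{\bar f(h(y'),y)-\bar f(h(y'),y')}.
\]
The last assumption concerns the slow dynamics.

\begin{assumption}\label{A4}
Each $g(\cdot,\xi)$ is Lipschitz. There are $y^*\in\mathcal Y$ and $\mu_g>0$
with $\bar g(h(y^*),y^*)=0$ and
\[
\inner{\bar g(h(y),y)}{y-y^*}\ge\mu_g\norm{y-y^*}^2\qquad(y\in\mathcal Y).
\]
\end{assumption}

\paragraph{Notation}
Norms are Euclidean for vectors and operator norms for matrices, and $\kappa$
is the condition number. We write $\E_k=\E[\,\cdot\mid\mathcal F_k]$ and
$z^*=(h(y^*),y^*)$. We fix a positive constant
$M_h\ge L_h\sup_{\mathcal Z\times\Xi}\norm g$ and, under A.\ref{A4}, a Lipschitz
constant $L_g$ of $\bar g$ on $\mathcal Z$. The letter $C$ denotes a
deterministic constant that may change from line to line. It depends on
$f,g,K,\mathcal Z,\mu_f,\mu_g$, and \emph{never on $\alpha$, $\beta$, $k$ or
$z_0$}. The symbol $O(t)$ denotes a quantity of norm at most $Ct$ almost surely.

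\section{The MSE Analysis of TTSA}\label{sec:mse}

We begin with second moments, which will later control the linearization error.

\subsection{Main Result}

\begin{theorem}\label{thm:mse}
Assume A.\ref{A1}--\ref{A3}, $\beta\le\alpha$ and $\alpha\mu_f<1$. For all
$k\ge0$,
\begin{equation}\label{eq:msex}
\MSE^x_k\le(1-\alpha\mu_f)^k\norm{\hat x_0}^2
+\underbrace{C\alpha+\frac{M_h^2}{\mu_f^2}\,\eps^2}_{\MSE^x_\infty}.
\end{equation}
Assume also A.\ref{A4} and $\beta\mu_g<1$, and let
$\rho=1-\min\{\alpha\mu_f,\beta\mu_g\}$. For all $k\ge0$,
\begin{equation}\label{eq:msey}
\MSE^y_k\le(1-\beta\mu_g)^k\norm{\hat y_0}^2
+\frac{L_g^2}{\mu_g}\,\beta k\rho^k\norm{\hat x_0}^2
+\frac{L_g^2}{\mu_g^2}\,\MSE^x_\infty+C\alpha .
\end{equation}
\end{theorem}

\begin{proof}[Proof Overview]
Lemma~\ref{lem:corrector} shifts each iterate by a bounded multiple of its
step-size, so that the remaining noise has conditional mean $O(\alpha)$. The
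shift changes squared errors by only $O(\alpha)$. Lemma~\ref{lem:energy} expands
the square of a shifted error, and Appendix~\ref{apx:mse} applies it to
$\hat x_k$ and to $\hat y_k$.
\end{proof}

\subsection{Discussion}

Theorem~\ref{thm:mse} gives \cite[Theorem~1]{LBG}, with the same range of
step-sizes, the same transient terms and the same coefficient of $\eps^2$.
Since $\beta\le\alpha$, we collect the terms of order $\alpha$ and $\beta$ in
$C\alpha$, and we do not evaluate $C$. The factors $(1-\alpha\mu_f)^{-1}$ and
$(1-\beta\mu_g)^{-1}$ that multiply some of these terms in \cite{LBG} do not
arise.

\section{The Bias Analysis of TTSA}\label{sec:bias}

For the bias we linearize at $z^*$. Let $J_{xx},J_{xy}$ be the Jacobians of
$\bar f$ at $z^*$ with respect to $x$ and $y$, and let $J_{yx},J_{yy}$ be those
of $\bar g$.

\begin{assumptionB}\label{B1}
The maps $\bar f$ and $\bar g$ are twice differentiable with bounded second
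derivatives. Both $-J_{xx}$ and $-\Delta$ are Hurwitz, where
$\Delta\triangleq J_{yy}-J_{yx}J_{xx}^{-1}J_{xy}$.
\end{assumptionB}

Recall Lyapunov's theorem: if $-A$ is Hurwitz, then $A^\top P+PA=I$ has a unique
solution $P$, which is symmetric positive definite. Let $\mathrm L$ and
$\mathrm G$ be the solutions for $A=J_{xx}$ and $A=\Delta$, and set
\[
c=\frac1{4\norm{\mathrm L}},\qquad d=\frac1{4\norm{\mathrm G}},\qquad
\lambda=\tfrac12\min\{\mu_f,\mu_g,c,d\}.
\]

\subsection{Main Result}

Let $U=J_{xx}^{-1}J_{xy}$ and $V=J_{yx}J_{xx}^{-1}$, and define
\[
T=\begin{bmatrix}I&U\\0&I\end{bmatrix},\qquad
S=\begin{bmatrix}I&0\\-\eps V&I\end{bmatrix},\qquad
(s^x_k,s^y_k)=ST\,b_k .
\]
Thus $s^x_k=b^x_k+Ub^y_k$ and $s^y_k=b^y_k-\eps Vs^x_k$. Since $\eps\le1$, we
have $\norm{T^{-1}S^{-1}}\le(1+\norm U)(1+\norm V)$.

\begin{theorem}\label{thm:bias}
Assume A.\ref{A1}--\ref{A4} and B.\ref{B1}. For all $0<\beta\le\alpha$ and
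$k\ge0$, we have $\norm{b_k}\le\norm{T^{-1}S^{-1}}(\norm{s^x_k}+\norm{s^y_k})$
and
\begin{equation}\label{eq:bias}
\norm{s^x_k}+\norm{s^y_k}\le
\sqrt{\kappa(\mathrm L)}\,e^{-c\alpha k}\norm{s^x_0}
+\sqrt{\kappa(\mathrm G)}\,e^{-d\beta k}\norm{s^y_0}+C\,\Theta_k,
\end{equation}
where
\begin{equation}\label{eq:theta}
\Theta_k\triangleq\underbrace{\alpha+\eps^2}_{\text{persistent}}
+\underbrace{\bigl(e^{-\lambda\alpha k}+\eps e^{-\lambda\beta k}\bigr)
\norm{\hat x_0}^2+e^{-\lambda\beta k}\norm{\hat y_0}^2}_{\text{transient}} .
\end{equation}
\end{theorem}

\begin{proof}[Proof Overview]
We take the mean of the shifted iterates, linearize, and apply $ST$. The two
components then evolve under $I-\alpha J_{xx}$ and $I-\beta\Delta$. The errors
per unit step-size are of order $\alpha$ from the noise,
$\E\norm{z_k-z^*}^2$ from the linearization, and $\eps\norm{b_k}$ from the
coupling. By Theorem~\ref{thm:mse} and \eqref{eq:key}, each is $O(\Theta_k)$.
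It remains to sum geometric series. Appendix~\ref{apx:bias} gives the details.
\end{proof}

\subsection{Discussion}

We check that Theorem~\ref{thm:bias} contains \cite[Theorem~3]{LBG}.

\emph{Step-sizes and rates.} That theorem requires $\alpha<\alpha^*$,
$\beta<\beta^*$ and $\eps<\omega^*\le1$, which is part of our range. Its first
two transient terms have the same prefactors as ours, and the slower rates
$c/2$ and $d/2$.

\emph{Remaining terms.} Its persistent part contains positive multiples of
$\alpha$ and of $\MSE^x_\infty$, and so accommodates $C(\alpha+\eps^2)$. Its other
transient terms are
\begin{equation}\label{eq:theirs}
a\,e^{-\alpha\hat c(k-1)}\norm{\hat x_0}^2
+b\,e^{-\beta\hat d(k-1)}\norm{\hat y_0}^2
\end{equation}
for some unspecified $a,b,\hat c,\hat d$. By \eqref{eq:theta}, one can take
$a=2C$, $b=C$, $\hat c=\lambda\eps$ and $\hat d=\lambda$.
Section~\ref{sec:example} shows that $a$ and $\hat c$ cannot both be independent
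of the step-sizes.

\emph{Coordinates.} In \cite{LBG}, the blocks $U$ and $-\eps V$ are replaced by
solutions $U'=O(1)$ and $X=O(\eps)$ of
\[
J_{xx}U'=J_{xy}+\eps U'(J_{yy}-J_{yx}U'),\qquad
XJ_{xx}=-\eps J_{yx}+\eps(J_{yy}-J_{yx}U')X-\eps XU'J_{yx}.
\]
Any such solutions satisfy $U'=U+O(\eps)$ and $X=-\eps V+O(\eps^2)$. Using them
changes $s^x_k$ by $O(\eps\norm{b^y_k})$ and $s^y_k$ by $O(\eps^2)$. On the left
of \eqref{eq:bias}, these changes are $O(\Theta_k)$ by \eqref{eq:delta} below.
The same is true on the right, since
$\eps e^{-c\alpha k}\norm{\hat y_0}\le\eps^2+e^{-2c\alpha k}\norm{\hat y_0}^2
\le\Theta_k$. So \eqref{eq:bias} also holds in the coordinates of \cite{LBG}.

\medskip
Finally, \cite{LBG} asks whether the term $\eps^2$ is needed under A.\ref{A4}.
Two more applications of Lemma~\ref{lem:energy} show that, asymptotically and
for a small ratio, it is not.

\begin{proposition}\label{prop:ratio}
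Under A.\ref{A1}--\ref{A4}, there are $\alpha_1,\eps_1>0$ such that
$\limsup_k(\MSE^x_k+\MSE^y_k)\le C\alpha$ whenever $\alpha\le\alpha_1$ and
$\eps\le\eps_1$. If B.\ref{B1} also holds, they can be chosen so that
$\limsup_k\norm{b_k}\le C\alpha$ as well.
\end{proposition}

The proof is in Appendix~\ref{apx:extension}. For lower bounds of order
$\alpha$, which we do not revisit, see \cite[Theorems 2 and 4]{LBG}.

\section{Illustration}\label{sec:example}

An initial error in the fast variable can pass into the slow variable, where it
decays slowly. The term $\eps e^{-\lambda\beta k}\norm{\hat x_0}^2$ in
\eqref{eq:theta} accounts for this. Consider the noiseless scalar recursion
\[
x_{k+1}=x_k-\alpha x_k,\qquad y_{k+1}=y_k-\beta(y_k-\sin^2x_k),\qquad
(x_0,y_0)=(1,0),
\]
with $\alpha\le1/2$ and $\beta=\alpha^{3/2}$. All assumptions hold with
$\mathcal Z=[0,1]^2$, $h\equiv0$ and $y^*=0$. Since $J_{xy}=J_{yx}=0$, both our
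change of variables and that of \cite{LBG} are the identity.

Take $k=\lceil1/\beta\rceil$. We have $x_j\ge1/2$ for $j\le1/(2\alpha)$, and
$(1-\beta)^{k-1}\ge1/4$. Therefore
\[
b^y_k=\beta\sum_{j<k}(1-\beta)^{k-1-j}\sin^2x_j
\ge\frac{\sin^2(1/2)}8\,\eps=\frac{\sin^2(1/2)}8\sqrt\alpha .
\]
On the other hand, $s^y_0=\hat y_0=0$, $\alpha+\eps^2=2\alpha$, and
$e^{-t\alpha k}\le e^{-t/\sqrt\alpha}$ for every fixed $t>0$. Letting
$\alpha\to0$ shows that this term of \eqref{eq:theta} cannot be dropped, and
that $a$ or $\hat c$ in \eqref{eq:theirs} must depend on the step-sizes.

\section{Conclusion}

The finite-time MSE and bias bounds for nonlinear TTSA follow from one shift of
the iterates, one expansion of a square, and one explicit change of variables.
Exact decoupling is unnecessary because the MSE already controls the coupling
that remains. The argument uses the compactness assumption throughout, and it
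would be useful to know whether an equally short proof exists for unbounded
iterates.

\begin{thebibliography}{99}

\bibitem{AG} S.~Allmeier and N.~Gast.
Computing the bias of constant-step stochastic approximation with Markovian
noise. arXiv:2405.14285, 2024.

\bibitem{BMP} A.~Benveniste, M.~M\'etivier and P.~Priouret.
\emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem{Borkar} V.~S. Borkar.
\emph{Stochastic Approximation: A Dynamical Systems Viewpoint}.
Cambridge University Press, 2008.

\bibitem{Chandak} S.~Chandak.
$O(1/k)$ finite-time bound for non-linear two-time-scale stochastic
approximation. arXiv:2504.19375, 2025.

\bibitem{CHB} S.~Chandak, S.~U. Haque and N.~Bambos.
Finite-time bounds for two-time-scale stochastic approximation with arbitrary
norm contractions and Markovian noise. arXiv:2503.18391, 2025.

\bibitem{Doan} T.~T. Doan.
Finite-time convergence rates of nonlinear two-time-scale stochastic
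approximation under Markovian noise. arXiv:2104.01627, 2021.

\bibitem{Kaledin} M.~Kaledin, E.~Moulines, A.~Naumov, V.~Tadic and H.-T. Wai.
Finite time analysis of linear two-timescale stochastic approximation with
Markovian noise. In \emph{Conference on Learning Theory}, 2020.

\bibitem{KKO} P.~Kokotovi\'c, H.~K. Khalil and J.~O'Reilly.
\emph{Singular Perturbation Methods in Control: Analysis and Design}.
SIAM, 1999.

\bibitem{KT} V.~R. Konda and J.~N. Tsitsiklis.
Convergence rate of linear two-time-scale stochastic approximation.
\emph{Annals of Applied Probability}, 14(2):796--819, 2004.

\bibitem{KY} H.~J. Kushner and G.~G. Yin.
\emph{Stochastic Approximation and Recursive Algorithms and Applications}.
Springer, 2003.

\bibitem{Kwon} J.~Kwon, L.~Dotson, Y.~Chen and Q.~Xie.
Two-timescale linear stochastic approximation: Constant stepsizes go a long
way. arXiv:2410.13067, 2024.

\bibitem{LBG} D.~R. Lamouri, D.~Baudry and N.~Gast.
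The bias of nonlinear two-time-scale stochastic approximation under constant
step-sizes. arXiv:2609.20409, 2026.

\bibitem{MS} A.~Ch. Madhusudanarao and R.~Singh.
Stationary bias and extrapolation in nonlinear two-timescale stochastic
approximation. arXiv:2610.10246, 2026.

\bibitem{MP} A.~Mokkadem and M.~Pelletier.
Convergence rate and averaging of nonlinear two-time-scale stochastic
approximation algorithms.
\emph{Annals of Applied Probability}, 16(3):1671--1702, 2006.

\bibitem{SA} D.~Sarkar and V.~Aggarwal.
Nonlinear two-time-scale stochastic approximation: A sharp phase transition and
how to beat it. arXiv:2606.14488, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:mse}: MSE of TTSA}\label{apx:mse}

Both bounds are applications of Lemma~\ref{lem:energy} in
Appendix~\ref{apx:lemmas}.

\paragraph{Fast iterate.}
We have $\hat x_{k+1}=\hat x_k-\alpha(f(z_k,\xi_{k+1})+r_k)$, where
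$r_k=(h(y_{k+1})-h(y_k))/\alpha$ has norm at most $M_h\eps$. By A.\ref{A3},
$\bar f(h(y_k),y_k)=0$ and Young's inequality,
\[
2\inner{\hat x_k}{\bar f(z_k)+r_k}
\ge2\mu_f\norm{\hat x_k}^2-2M_h\eps\norm{\hat x_k}
\ge\mu_f\norm{\hat x_k}^2-\frac{M_h^2}{\mu_f}\eps^2 .
\]
Lemma~\ref{lem:energy} with $(\gamma,\mu)=(\alpha,\mu_f)$ gives \eqref{eq:msex}.

\paragraph{Slow iterate.}
We have $\hat y_{k+1}=\hat y_k-\beta g(z_k,\xi_{k+1})$ and
$\norm{\bar g(z_k)-\bar g(h(y_k),y_k)}\le L_g\norm{\hat x_k}$. By A.\ref{A4},
\[
2\inner{\hat y_k}{\bar g(z_k)}
\ge2\mu_g\norm{\hat y_k}^2-2L_g\norm{\hat x_k}\norm{\hat y_k}
\ge\mu_g\norm{\hat y_k}^2-\frac{L_g^2}{\mu_g}\norm{\hat x_k}^2 .
\]
Lemma~\ref{lem:energy} with $(\gamma,\mu)=(\beta,\mu_g)$ and $r_k=0$ gives
\begin{equation}\label{eq:slow}
\MSE^y_k\le(1-\beta\mu_g)^k\norm{\hat y_0}^2
+\frac{L_g^2}{\mu_g}\,\beta\sum_{j<k}(1-\beta\mu_g)^{k-1-j}\,\MSE^x_j+C\alpha .
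\end{equation}
Insert \eqref{eq:msex}. Then \eqref{eq:msey} follows from $\beta\le\alpha$ and
\[
\sum_{j<k}(1-\beta\mu_g)^{k-1-j}(1-\alpha\mu_f)^j\le k\rho^{k-1}\le k\rho^k+1,
\]
where the last step uses
$(1-\rho)k\rho^{k-1}\le(1-\rho)\sum_{j<k}\rho^j\le1$. \qed

\section{Proof of Theorem~\ref{thm:bias}: Bias of TTSA}\label{apx:bias}

The bound on $\norm{b_k}$ is immediate from the definition of $(s^x_k,s^y_k)$,
so we prove \eqref{eq:bias}. Fix a positive
$\alpha_0<\min\{1,1/\mu_f,1/\mu_g\}$ such that Lemma~\ref{lem:lyapunov} applies
to $J_{xx}$ and to $\Delta$ for all $\gamma\le\alpha_0$. If $\alpha>\alpha_0$,
then $\Theta_k\ge\alpha_0$, and both \eqref{eq:bias} and \eqref{eq:delta} below
hold by compactness. We may thus assume $\alpha\le\alpha_0$.

\paragraph{The remainder.}
By \eqref{eq:msex}, $\MSE^x_k\le C\Theta_k$. Since
$1-\beta\mu_g\le e^{-2\lambda\beta}$, inequality \eqref{eq:slow} and
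Lemma~\ref{lem:sum} give $\MSE^y_k\le C\Theta_k$. Moreover,
$\norm{z_k-z^*}\le\norm{\hat x_k}+(1+L_h)\norm{\hat y_k}$. Together with
\eqref{eq:key}, this yields
\begin{equation}\label{eq:delta}
\delta_k\triangleq\alpha+\E\norm{z_k-z^*}^2+\eps\norm{b_k}\le C\Theta_k .
\end{equation}

\paragraph{Linearization.}
Let $u^f_k$ and $u^g_k$ be given by Lemma~\ref{lem:corrector} for $\varphi=f$
and $\varphi=g$. Define the shifted bias $m_k=(m^x_k,m^y_k)$ and its image
$(p_k,q_k)=STm_k$ by
\[
m^x_k=b^x_k-\alpha\E u^f_k,\quad m^y_k=b^y_k-\beta\E u^g_k,\qquad
p_k=m^x_k+Um^y_k,\quad q_k=m^y_k-\eps Vp_k .
\]
Then $m_k=b_k+O(\alpha)$, so that $\eps m_k$ and $\eps p_k$ are $O(\delta_k)$.
Taking expectations in \eqref{eq:ttsa} and using Lemma~\ref{lem:corrector},
\[
m^x_{k+1}-m^x_k=-\alpha\bigl(\E\bar f(z_k)+O(\alpha)\bigr),\qquad
m^y_{k+1}-m^y_k=-\beta\bigl(\E\bar g(z_k)+O(\alpha)\bigr).
\]
Both $\bar f$ and $\bar g$ vanish at $z^*$, and by B.\ref{B1} their first-order
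Taylor remainders there are $O(\norm{z_k-z^*}^2)$. Since $J_{xy}=J_{xx}U$ and
$J_{yy}=J_{yx}U+\Delta$, we obtain
\begin{align}
m^x_{k+1}-m^x_k&=-\alpha J_{xx}p_k+O(\alpha\delta_k),\label{eq:mx}\\
m^y_{k+1}-m^y_k&=-\beta(J_{yx}p_k+\Delta m^y_k)+O(\beta\delta_k).\label{eq:my}
\end{align}

\paragraph{Two separate recursions.}
As $\beta=\alpha\eps$ and $\eps m_k=O(\delta_k)$, the whole right side of
\eqref{eq:my} is $O(\alpha\delta_k)$. Adding $U$ times \eqref{eq:my} to
\eqref{eq:mx} therefore gives
\begin{equation}\label{eq:p}
p_{k+1}=(I-\alpha J_{xx})p_k+O(\alpha\delta_k).
\end{equation}
Hence $\eps V(p_{k+1}-p_k)=-\beta J_{yx}p_k+O(\beta\delta_k)$. Subtracting this
from \eqref{eq:my} cancels the term in $p_k$. Since $m^y_k=q_k+O(\delta_k)$,
\begin{equation}\label{eq:q}
q_{k+1}=(I-\beta\Delta)q_k+O(\beta\delta_k).
\end{equation}

\paragraph{Summation.}
Unroll \eqref{eq:p} and \eqref{eq:q}, and apply Lemma~\ref{lem:lyapunov}:
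\begin{equation}\label{eq:unrolled}
\begin{aligned}
\norm{p_k}&\le\sqrt{\kappa(\mathrm L)}\,e^{-c\alpha k}\norm{p_0}
+C\alpha\sum_{j<k}e^{-c\alpha(k-1-j)}\delta_j,\\
\norm{q_k}&\le\sqrt{\kappa(\mathrm G)}\,e^{-d\beta k}\norm{q_0}
+C\beta\sum_{j<k}e^{-d\beta(k-1-j)}\delta_j .
\end{aligned}
\end{equation}
Since $c,d\ge2\lambda$, the last term of each line is $O(\Theta_k)$ by
\eqref{eq:delta} and Lemma~\ref{lem:sum}. Finally,
$(p_k,q_k)=(s^x_k,s^y_k)+O(\alpha)$ for every $k\ge0$, which proves
\eqref{eq:bias}. \qed

\section{Supporting Lemmas}\label{apx:lemmas}

In the first two lemmas, A.\ref{A1}--\ref{A2} hold, $f$ and $g$ are bounded on
$\mathcal Z\times\Xi$, and $\beta\le\alpha$. In particular,
$z_{k+1}-z_k=O(\alpha)$. The function $\varphi:\mathcal Z\times\Xi\to\R^n$ is
Lipschitz in $z$. Constants depend on $\varphi$ only through upper bounds on its
norm and on its Lipschitz constant.

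\begin{lemma}\label{lem:corrector}
The average $\bar\varphi$ is Lipschitz on $\mathcal Z$, and for all $k\ge0$,
\[
\varphi(z_k,\xi_{k+1})=\bar\varphi(z_k)+u_k-u_{k+1}+\eta_{k+1},
\]
where $u_k=O(1)$, $\eta_{k+1}=O(1)$ and $\E_k\eta_{k+1}=O(\alpha)$.
\end{lemma}

\begin{proof}
We may take $n=1$. Let $\nu$ be the uniform law on $\Xi$, viewed as a row
vector, and let $M_z=I-K_z+\mathbf 1\nu$. Then $\pi_zM_z=\nu$. If $M_zw=0$, it
follows that $\nu w=0$ and $K_zw=w$. As $K_z$ has a single recurrent class, $w$
is constant, hence zero. So $M_z$ is invertible. The inverse is bounded on
$\mathcal Z$ by compactness, and Lipschitz because
$M_z^{-1}-M_{z'}^{-1}=M_z^{-1}(K_z-K_{z'})M_{z'}^{-1}$.

Consequently $v_z\triangleq M_z^{-1}\varphi(z,\cdot)$, $K_zv_z$ and
$\bar\varphi(z)=\pi_zM_zv_z=\nu v_z$ are bounded and Lipschitz on $\mathcal Z$,
and
\[
\varphi(z,\cdot)=\bar\varphi(z)\mathbf 1+v_z-K_zv_z .
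\]
Set $u_k=\E_k[v_{z_k}(\xi_{k+1})]$ and define $\eta_{k+1}$ by the claimed
identity. Both are $O(1)$. By A.\ref{A2},
\[
u_{k+1}=(K_{z_{k+1}}v_{z_{k+1}})(\xi_{k+1})
=(K_{z_k}v_{z_k})(\xi_{k+1})+O(\alpha).
\]
Thus $\eta_{k+1}=v_{z_k}(\xi_{k+1})-u_k+O(\alpha)$, whose conditional mean is
$O(\alpha)$.
\end{proof}

\begin{lemma}\label{lem:energy}
Let $\mu>0$ be a constant, and let $0<\gamma\le\alpha$ with $\gamma\mu<1$. Let
$e_k,r_k,R_k$ be $O(1)$, with $e_k$ measurable with respect to $\mathcal F_k$.
Suppose that for all $k\ge0$,
\[
e_{k+1}=e_k-\gamma\bigl(\varphi(z_k,\xi_{k+1})+r_k\bigr),\qquad
2\inner{e_k}{\bar\varphi(z_k)+r_k}\ge\mu\norm{e_k}^2-R_k .
\]
Then
\[
\E\norm{e_k}^2\le(1-\gamma\mu)^k\norm{e_0}^2
+\gamma\sum_{j<k}(1-\gamma\mu)^{k-1-j}\,\E R_j+C\alpha .
\]
\end{lemma}

\begin{proof}
With the notation of Lemma~\ref{lem:corrector}, let $w_k=e_k-\gamma u_k$. Then
$\norm{w_k}^2=\norm{e_k}^2+O(\gamma)$ and
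$w_{k+1}=w_k-\gamma(\bar\varphi(z_k)+r_k+\eta_{k+1})$. Hence
\[
\norm{w_{k+1}}^2=\norm{w_k}^2-2\gamma\inner{e_k}{\bar\varphi(z_k)+r_k}
-2\gamma\inner{e_k}{\eta_{k+1}}+O(\gamma^2).
\]
Since $\E\inner{e_k}{\eta_{k+1}}=\E\inner{e_k}{\E_k\eta_{k+1}}=O(\alpha)$, we get
\[
\E\norm{w_{k+1}}^2\le(1-\gamma\mu)\E\norm{w_k}^2+\gamma\,\E R_k+C\gamma\alpha .
\]
Iterate, and replace $w$ by $e$ at times $0$ and $k$ at a cost $O(\gamma)$.
\end{proof}

The last two lemmas are deterministic. The first is standard.

\begin{lemma}\label{lem:lyapunov}
Let $P$ be symmetric positive definite with $A^\top P+PA=I$. If
$0<\gamma\le1/(2\norm{A^\top PA})$, then
$\norm{(I-\gamma A)^k}\le\sqrt{\kappa(P)}\,e^{-\gamma k/(4\norm P)}$ for all
$k\ge0$.
\end{lemma}

\begin{proof}
With $\norm v_P^2=v^\top Pv$,
\[
\norm{(I-\gamma A)v}_P^2=\norm v_P^2-\gamma\norm v^2+\gamma^2\norm{Av}_P^2
\le\norm v_P^2-\tfrac\gamma2\norm v^2\le e^{-\gamma/(2\norm P)}\norm v_P^2 .
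\]
Iterate and return to the Euclidean norm.
\end{proof}

\begin{lemma}\label{lem:sum}
If $\beta\le\alpha\le1$ and $\gamma\in\{\alpha,\beta\}$, then
$\gamma\sum_{j<k}e^{-2\lambda\gamma(k-1-j)}\Theta_j\le C\Theta_k$.
\end{lemma}

\begin{proof}
Replace $k-1-j$ by $k-j$, at the cost of a factor $e^{2\lambda}$, and treat the
terms of \eqref{eq:theta} one at a time. A term $\theta_j$ that satisfies
$\theta_j\le e^{\lambda\gamma(k-j)}\theta_k$ contributes at most
$\gamma\theta_k\sum_{i\ge1}e^{-\lambda\gamma i}\le\theta_k/\lambda$. This covers
every case except the term $e^{-\lambda\alpha j}\norm{\hat x_0}^2$ with
$\gamma=\beta$. For that one,
\[
\beta\sum_{j<k}e^{-2\lambda\beta(k-j)-\lambda\alpha j}
=\beta e^{-\lambda\beta k}\sum_{j<k}e^{-\lambda\beta(k-j)}e^{-\lambda(\alpha-\beta)j}
\le\beta e^{-\lambda\beta k}\Bigl(1+\frac2{\lambda\alpha}\Bigr)
\le C\eps e^{-\lambda\beta k},
\]
because one of $\beta$ and $\alpha-\beta$ is at least $\alpha/2$.
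\end{proof}

\section{Proof of Proposition~\ref{prop:ratio}: Removing the Ratio Term}
\label{apx:extension}

Assume $\alpha<\min\{1,1/\mu_f,1/\mu_g\}$. For a bounded random sequence, write
$[e]=\limsup_k\E\norm{e_k}^2$, and let $Q=[z-z^*]$, which is finite by
A.\ref{A1}. The conclusion of Lemma~\ref{lem:energy} implies
$[e]\le\mu^{-1}\limsup_k\E R_k+C\alpha$.

\paragraph{A smoothed slow iterate.}
In the spirit of \cite{Chandak}, let $\bar y_0=y_0$ and
$\bar y_{k+1}=\bar y_k+\alpha\ell_k$, where $\ell_k=y_k-\bar y_k$. The point
$\bar y_k$ stays in the convex hull of $\mathcal Y$, and
\[
\ell_{k+1}=\ell_k-\alpha\bigl(\eps g(z_k,\xi_{k+1})+\ell_k\bigr),\qquad
2\inner{\ell_k}{\eps\bar g(z_k)+\ell_k}
\ge\norm{\ell_k}^2-\eps^2\norm{\bar g(z_k)}^2 .
\]
Since $\bar g(z_k)=O(\norm{z_k-z^*})$, Lemma~\ref{lem:energy} with
$\varphi=\eps g$ and $(\gamma,\mu)=(\alpha,1)$ gives
$[\ell]\le C(\alpha+\eps^2Q)$.

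\paragraph{MSE.}
Extend each coordinate of $h$ to a Lipschitz function on $\R^{d_y}$ by
$h_i(y)=\min_{y'\in\mathcal Y}\{h_i(y')+L_h\norm{y-y'}\}$. Let
$e_k=x_k-h(\bar y_k)=\hat x_k+O(\norm{\ell_k})$. Then
$e_{k+1}=e_k-\alpha(f(z_k,\xi_{k+1})+r_k)$, where
$r_k=(h(\bar y_{k+1})-h(\bar y_k))/\alpha=O(\norm{\ell_k})$. We have
$\inner{\hat x_k}{\bar f(z_k)}\ge\mu_f\norm{\hat x_k}^2$ and
$\bar f(z_k)=O(\norm{\hat x_k})$, so
\[
2\inner{e_k}{\bar f(z_k)+r_k}
\ge2\mu_f\norm{e_k}^2-C\norm{\ell_k}\bigl(\norm{e_k}+\norm{\ell_k}\bigr)
\ge\mu_f\norm{e_k}^2-C\norm{\ell_k}^2 .
\]
Lemma~\ref{lem:energy} gives $[e]\le C(\alpha+[\ell])$, and hence
$[\hat x]\le C(\alpha+\eps^2Q)$. By \eqref{eq:slow},
$[\hat y]\le C(\alpha+[\hat x])$. Therefore $Q\le C(\alpha+\eps^2Q)$. Once
$C\eps^2\le1/2$, we get $Q=O(\alpha)$, and thus $[\hat x]+[\hat y]=O(\alpha)$.

\paragraph{Bias.}
Assume also B.\ref{B1} and $\alpha\le\alpha_0$, and let
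$B=\limsup_k\norm{b_k}<\infty$. Since $b_k=T^{-1}S^{-1}(p_k,q_k)+O(\alpha)$,
inequality \eqref{eq:unrolled} and the definition of $\delta_k$ give
\[
B\le C\limsup_k\delta_k\le C(\alpha+Q+\eps B).
\]
Once $C\eps\le1/2$ as well, this gives $B=O(\alpha)$. \qed

\end{document}
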